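# Iterative Bayesian inversion with adaptive weight shrinkage: a sharp threshold in bandwidth and dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** The iterative adaptive Gaussian mixture smoother (IAGS) shrinks its importance weights towards uniform weights by a factor equal to the relative effective sample size. We ask whether this feedback can switch the weights off for good. The setting is a Gaussian prior discretized with $d$ parameters, a bounded continuous measurement operator, finitely many data with Gaussian noise, and a bandwidth $h\le 1$. We derive the large sample limit of each iteration and prove that, for large $d$, the limiting recursion has a sharp threshold at $dh^4=\theta_c$. The constant, numerically $0.835$, does not depend on the prior, the operator or the data. Below the threshold, the shrinkage factors stay away from zero, and the error for smooth test functions decays geometrically to $O(h^2)$, uniformly in $d$. Above it, the factors tend to zero and all mass escapes to infinity. For a fixed Gaussian kernel without linear update, we give an exact criterion in every dimension.

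**Keywords** Bayesian estimation · Gaussian mixtures · Iterative importance sampling · Effective sample size · Mesh refinement

**Mathematics Subject Classification (2020)** 65C05 · 62F15 · 60K05

## 1 Introduction

The unknowns of a subsurface model are functions, and the number $d$ of parameters that represent them is chosen by the modeler. A sampling method should preferably keep working when $d$ is increased for the same prior and the same data. Importance sampling from the prior has this property when the likelihood is bounded [1], and Markov chain methods can be designed to have it [3].

The IAGS of Stordal [12] combines iterative importance sampling with a damped Kalman update and a Gaussian kernel of bandwidth $h$. To avoid weight collapse, it replaces each weight $W^i$ by $\alpha W^i+(1-\alpha)/N$. The rule used in practice, introduced in [14], sets $\alpha$ equal to the effective sample size [8] divided by the sample size $N$. The convergence theorem of [12] concerns prescribed factors $\alpha$, fixed $d$ and bounded weights. Two further points are left there as expectations. One is that a similar result holds for the adaptive rule. The other is that reweighting preserves the prior in problems of moderate size.

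Later theory has followed other directions. Stordal and Karlsen [13] derive the asymptotic bias and a central limit theorem for the sequential filter. Kernel-based adaptive importance sampling is analyzed in [2, 4, 9], in fixed dimension and with a defensive component in the proposal. Mixture-weighted ensemble Kalman filters are proved consistent in [7] when the weights have finite variance. To our knowledge, the long run behavior of the adaptive rule has not been determined.

The rule creates a feedback loop. A poor proposal gives a small $\alpha$, a small $\alpha$ corrects little, and the kernel then spreads the uncorrected sample further. We ask when this loop extinguishes the weights.

We answer the question in the large sample limit, for a Gaussian prior, Gaussian noise and a bounded continuous measurement operator. For large $d$, the algorithm approaches the posterior when $dh^4$ is below an explicit constant $\theta_c$, and it loses all its mass when $dh^4$ is above $\theta_c$. In this regime the first expectation of [12] therefore holds below the threshold and fails above it, and "moderate size" means $d<\theta_c h^{-4}$.

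The scale $dh^4\asymp1$ is the familiar one at which the dilation of a Gaussian measure becomes detectable. At that scale a single iteration only loses a constant factor of effective sample size. The threshold comes from the accumulation of such losses. We describe it by a nonlinear renewal equation, which resembles diffusion with resetting [5] and homogeneous pinning models [6], except that the resetting probability is generated by the solution itself. Universal constants in high dimensional sampling go back to [11].

Section 2 defines the algorithm, and Section 3 contains the main results. Section 4 compares the algorithm with two variants that have no threshold, and Section 5 concludes. Proofs are in the Appendix.

## 2 Bayesian estimation

Let the unknown belong to a separable Hilbert space $\mathcal H$. It is discretized as $T_dx=u_d+L_dx$, where $x\in\mathbb R^d$ has the standard Gaussian prior $\mu$ and $L_d$ is linear and injective. A truncated Karhunen–Loève expansion is one example. The algorithm commutes with affine changes of variables, so we work with $x$ and write $\mathcal G(x)$ for $\mathcal G(T_dx)$.

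The data $y\in\mathbb R^{n_y}$ are scaled so that the Gaussian noise has covariance $I$. The posterior is $\pi\propto\mu g$, where $g(x)=\phi(y\,|\,\mathcal G(x),I)$ and $\phi(\cdot\,|\,m,S)$ is the Gaussian density. We write $\phi_S=\phi(\cdot\,|\,0,S)$ and $\rho(f)=\int f\,d\rho$. The operator, Frobenius and $L^1$ norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$.

### 2.1 The smoother with adaptive shrinkage

Let $N>d$ and $q_1^N=\mu$. At iteration $j$, draw $X^1,\dots,X^N$ independently from $q_j^N$. Let $\Sigma_j$ be the sample covariance of $X$, $D_j$ that of $\mathcal G(X)$, and $\Gamma_j$ their cross-covariance. Define

$$
\begin{aligned}
K_j&=\Gamma_j(D_j+h^{-2}I)^{-1}, & b_j(x)&=K_j(y-\mathcal G(x)), & F_j(x)&=x+b_j(x),\\
S_j&=h^2(\Sigma_j-K_j\Gamma_j^T), & g_j(x)&=\phi(y\,|\,\mathcal G(x),I+h^2D_j).
\end{aligned}\tag{2.1}
$$

With normalized weights $W^i\propto(\mu g_j/q_j^N)(X^i)$, put

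$$
\alpha_j^N=\frac1{N\sum_i(W^i)^2},\qquad
\Psi_j^N=\sum_i\Big(\alpha_j^NW^i+\frac{1-\alpha_j^N}N\Big)\delta_{F_j(X^i)},\qquad
q_{j+1}^N=\Psi_j^N*\phi_{S_j}.
$$

The measure $\Psi_j^N$ is the estimate of $\pi$. These are Eqs. 2.10–2.15 of [12], in the form without perturbed observations.

### 2.2 The large sample recursion

For a probability density $\rho$ and a function $m$ with values in $[0,\infty]$, let

$$A_\rho(m)=\Big(\int\rho^2/m\Big)^{-1}.$$

If $m$ is a probability density, this is the limiting relative effective sample size of the proposal $m$ for the target $\rho$, and it is at most one.

Start from $q_1=\mu$. From now on, (2.1) is computed with the exact covariances under $q_j$, and

$$
\pi_j\propto\mu g_j,\qquad \alpha_j=A_{\pi_j}(q_j),\qquad
\Psi_j=\big(\alpha_j\pi_j+(1-\alpha_j)q_j\big)\circ F_j^{-1},\qquad q_{j+1}=\Psi_j*\phi_{S_j}.\tag{2.2}
$$

Let $P_j$ be the Markov kernel that sends $x$ to $\phi(\cdot\,|\,F_j(x),S_j)$. We sort the mass of $q_j$ by its *age* $k$, the number of iterations since it was last reweighted:

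$$
q_j=\sum_{k=1}^{j-1}p_{j,k}\,\nu_{j,k}+\prod_{i<j}(1-\alpha_i)\;\mu P_1\cdots P_{j-1},\tag{2.3}
$$

where

$$\nu_{j,k}=\pi_{j-k}P_{j-k}\cdots P_{j-1},\qquad p_{j,k}=\alpha_{j-k}\prod_{l=1}^{k-1}(1-\alpha_{j-l}).$$

## 3 Large sample asymptotics of the adaptive rule

The argument runs as follows. When the factors are small, (2.3) gives $\alpha_j\approx A_\pi(\sum_k\alpha_{j-k}\nu_{j,k})$. Since $A_\pi$ is homogeneous, small factors should grow if $A_\pi(\sum_k\nu_{j,k})>1$ and decay if this number is below one.

In high dimension, the components $\nu_{j,k}$ differ from $\pi$ only through the statistic

$$\zeta(x)=(|x|^2-d)/\sqrt{2d}.$$

It is asymptotically standard normal under $\pi$, and each iteration shifts it by $h^2\sqrt{d/2}$. This reduces the criterion to a one-dimensional integral. The main work is to control the Kalman update and the adaptive kernel covariance over all iterations.

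### 3.1 Assumptions and definitions

**A1** The laws of $T_dX$, $X\sim\mu$, converge weakly in $\mathcal H$ as $d\to\infty$, and $\sup_d\|L_d\|_F<\infty$.

**A2** The operator $\mathcal G:\mathcal H\to\mathbb R^{n_y}$ is continuous, and $|y-\mathcal G|\le M$ for some $M\ge1$. The data $y$ and their number $n_y$ are fixed.

**A3** The bandwidth $h\in(0,1]$ is the same at every iteration.

No derivative of $\mathcal G$ is needed. Constants $c,C>0$ depend only on $M$, $n_y$ and $\sup_d\|L_d\|_F$ unless stated otherwise. We call $f$ a *smooth test function* if $f=\bar f\circ T_d$, where $\bar f$ and its first two derivatives on $\mathcal H$ are bounded by one.

Let $\xi$ be a standard normal variable. For $\ell\ge0$ and a bounded nonnegative sequence $p$ with $p_1>0$, define

$$
e_k(z)=e^{k\ell z-k^2\ell^2/2},\qquad
\mathcal A_\ell(p)=\Big(\mathbf E\,\frac1{\sum_{k\ge1}p_ke_k(\xi)}\Big)^{-1}.
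$$

For $0\le a\le1$, put $\mathcal R(a,\ell)=\mathcal A_\ell\big(1,1-a,(1-a)^2,\dots\big)$.

### 3.2 Main results

**Lemma 1** *The functional $A_\rho$ is nondecreasing, positively homogeneous and superadditive. For $f\ge0$ with $0<\rho(f)<\infty$,*

$$A_\rho(m)\le m(f^2)/\rho(f)^2,\tag{3.1}$$

*with equality for $f=\rho/m$ when $0<A_\rho(m)<\infty$.*

**Lemma 2** *The number $\mathcal A_\ell(p)$ is nonincreasing in $\ell$. It does not increase when a probability vector $p$ is replaced by a stochastically larger one. There is a unique $\ell_c>0$ such that*

$$\mathbf E\Big[\Big(\sum_{k\ge1}e^{k\ell_c\xi-k^2\ell_c^2/2}\Big)^{-1}\Big]=1.\tag{3.2}$$

*We have $\mathcal R(0,\ell)<1$ for $\ell>\ell_c$. For $\ell<\ell_c$ we have $\mathcal R(0,\ell)>1$, and $\mathcal R(a,\ell)=1$ has a unique solution $a(\ell)\in(0,1]$.*

We define $\theta_c=2\ell_c^2$. The first theorem justifies the recursion (2.2).

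**Theorem 1** *Assume A2 and A3, and fix $d$, $h$ and $j$. As $N\to\infty$, $\alpha_j^N\to\alpha_j>0$ and $\Psi_j^N\to\Psi_j$ weakly, both in probability.*

Bounded weights are not assumed. In fact, the weight function is unbounded as soon as the kernel is narrower than the prior in some direction.

The next theorem shows the mechanism in its simplest form. It concerns iterative importance sampling with adaptive shrinkage, a fixed kernel and no linear update. Here the prior need not be Gaussian.

**Theorem 2** *Let $\mu$ and $\pi$ be positive densities on $\mathbb R^d$ and let $S$ be positive definite, with $A_\pi(\mu)>0$ and $A_\pi(\pi*\phi_S)>0$. Consider (2.2) with $\pi_j=\pi$, $F_j(x)=x$ and $S_j=S$, and put*

$$\mathcal R=A_\pi\Big(\sum_{k\ge1}\pi*\phi_{kS}\Big).$$

*If $\mathcal R>1$, then $\inf_j\alpha_j>0$ and $(q_j)$ is tight. If $\mathcal R\le1$, then $\alpha_j\to0$ and $q_j\to0$ uniformly. For $d\le2$ we always have $\mathcal R=\infty$. For $d\ge3$ we have $\mathcal R<1$ when $\det S$ is large enough.*

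The sum is the Green potential of $\pi$ for the random walk generated by the kernel. Recurrence of this walk thus protects the weights in one and two dimensions. We now return to the full algorithm.

**Theorem 3** *Assume A1–A3 and consider the recursion (2.2).*

*(i) Let $\theta<\theta_c$. There are $\delta>0$ and $d_0$ such that, whenever $d\ge d_0$ and $dh^4\le\theta$, we have $\alpha_j\ge\delta$ for all $j$ and*

$$|\Psi_j(f)-\pi(f)|\le(1-\delta)^j\,|\mu(f)-\pi(f)|+Ch^2/\delta\tag{3.3}$$

*for all $j$ and all smooth test functions $f$.*

*(ii) If $h=h(d)$ satisfies $dh^4\to2\ell^2<\theta_c$, then $\alpha_j\to a(\ell)$ as $j$ and $d$ tend to infinity in any manner.*

*(iii) Let $\theta>\theta_c$. There is $d_0$ such that, whenever $d\ge d_0$ and $dh^4\ge\theta$, the factors $\alpha_j$ tend to zero geometrically, and for every $r>0$*

$$\lim_{j\to\infty}\ \sup_{x\in\mathbb R^d}\Psi_j\{x':|x'-x|\le r\}=0.$$

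The constants $\delta$ and $d_0$ depend on the model, but $\theta_c$ and $a(\ell)$ do not. The threshold is present even when $\mathcal G$ is constant, in which case the algorithm starts at the posterior.

*Remark 1* The shrunk weights have relative effective sample size $(1+\alpha-\alpha^2)^{-1}$, which tends to one in case (iii). A diagnostic based on the shrunk weights therefore looks best when the algorithm fails. The quantity to monitor is $\alpha_j$ itself.

## 4 Comparison with prescribed shrinkage and a prior-preserving kernel

The trapezoidal rule gives $1/\mathcal R(0,0.64)\approx0.984$ and $1/\mathcal R(0,0.70)\approx1.149$. Interpolation yields $\ell_c\approx0.646$ and $\theta_c\approx0.835$. These values are not used in any proof. For the bandwidths $h=0.1$ and $h=0.05$, which both appear in [12], $\theta_ch^{-4}$ is about $8\times10^3$ and $1.3\times10^5$. Both numbers are within the range of ordinary reservoir grids.

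The collapse needs both the adaptive rule and a kernel that inflates the prior. Changing either one removes the threshold from the recursion.

**Theorem 4** *Assume A1–A3, and let $d$ be arbitrary.*

*(a) Replace the adaptive rule in (2.2) by any factors $\alpha_j\in[\delta,1]$. Then (3.3) holds whenever $h^2\le c\delta$.*

*(b) Keep the adaptive rule, but use $F_j(x)=(I-S_j)^{1/2}x+b_j(x)$. There are $h_0,\delta>0$, independent of $d$, such that for $h\le h_0$ the recursion is well defined, $\alpha_j\ge\delta$ for all $j$, and (3.3) holds.*

The contraction in (b) is borrowed from preconditioned Crank–Nicolson proposals [3] and is related to the kernel shrinkage of [10]. To first order it adds $-\frac12S_jx$ to the update. This is a prior mismatch term, which IAGS omits. Part (b) concerns the large sample recursion only, since we have not extended Theorem 1 to it.

## 5 Summary and conclusions

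In the large sample limit and under A1–A3, IAGS with adaptive shrinkage is not robust under mesh refinement. For every fixed bandwidth, a sufficiently fine discretization of the same inverse problem makes the weights vanish and the ensemble disperse. The bandwidth must be reduced like $d^{-1/4}$, and the critical constant is determined by (3.2).

The sample size tends to infinity first in all our statements. We do not estimate how large $N$ must be, and we expect the requirement to grow rapidly with $d$. The critical case $dh^4\to\theta_c$, unbounded operators, perturbed observations and a growing number of data are not covered.

## Appendix: Proofs of lemmas and theorems

### Proof of Lemmas 1 and 2

Inequality (3.1) is the Cauchy–Schwarz inequality. Superadditivity follows by applying it to $m_1$ and $m_2$ with the optimal $f$ for $m_1+m_2$. The other claims of Lemma 1 are immediate.

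Since $\phi_1e_k=\phi_1(\cdot-k\ell)$, Lemma 1 gives

$$\mathcal A_\ell(p)=\min_f\ \frac{\sum_kp_k\,\mathbf Ef(\xi+k\ell)^2}{(\mathbf Ef(\xi))^2}\tag{A.1}$$

whenever the left side is finite. The minimizer $1/\sum_kp_ke_k$ is nonincreasing, and strictly decreasing if $\ell>0$. Using it as a test function for a larger $\ell$, or for a stochastically larger $p$, proves both monotonicity claims. It also shows that $\mathcal R(0,\cdot)$ is strictly decreasing.

By dominated convergence with the bound $1/e_1$, the function $\mathcal R(0,\cdot)$ is continuous on $(0,\infty)$ and tends to infinity at $0$. It tends to zero at infinity by Fatou's lemma. Finally, $\mathcal R(\cdot,\ell)$ is continuous and strictly decreasing, and $\mathcal R(1,\ell)=e^{-\ell^2}\le1$. □

### Three basic estimates

Put $\kappa=e^{M^2/2}$.

**Lemma 3** *(i) Both $\pi$ and $\pi_j$ lie between $\mu/\kappa$ and $\kappa\mu$, and $|\pi_j/\pi-1|\le Ch^2$.*

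*(ii) We have $S_j=h^2\Sigma_j^{1/2}(I-E_j)\Sigma_j^{1/2}$, where $E_j\succeq0$ has rank at most $n_y$ and*

$$\operatorname{tr}E_j\le h^2M^2,\qquad I-E_j\succeq(1+M^2)^{-1}I,\qquad\det(I-E_j)\ge e^{-M^2}.$$

*Moreover, $|\Sigma_j^{-1/2}b_j|\le h^2M^2$ and $|S_j^{-1/2}b_j|^2\le Ch^2$.*

*(iii) Let $\nu$ be obtained from an initial law by $k$ consecutive kernels $P_i$, and let $\nu^0$ be obtained in the same way with every $b_i$ deleted. For real $s\notin(0,1)$,*

$$\int(\nu/\nu^0)^s\,\nu^0\le e^{Cs(s-1)kh^2}.$$

*In particular, $\|\nu-\nu^0\|_1^2\le e^{Ckh^2}-1$, and $\nu(B)\le e^{Ckh^2}\nu^0(B)^{1/2}$ for every event $B$.*

*Proof* We have $\operatorname{tr}D_j\le M^2$. The exponent in $g_j$ lies in $[-M^2/2,0]$ and differs from that in $g$ by at most $h^2M^4/2$. This gives (i).

Put $U=\Sigma_j^{-1/2}\Gamma_j$ and $E_j=h^2U(I+h^2D_j)^{-1}U^T$. The joint covariance is positive semidefinite, so $U^TU\preceq D_j$. Hence $\|U\|_F\le M$ and $I-E_j\succeq(I+h^2UU^T)^{-1}$. Together with $\Sigma_j^{-1/2}b_j=h^2U(I+h^2D_j)^{-1}(y-\mathcal G)$, this gives (ii).

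For (iii), the likelihood ratio of the two path laws is a product of $k$ factors $\exp(\beta\cdot\eta-|\beta|^2/2)$. Here $\eta$ is the standardized Gaussian innovation, and $\beta=S_i^{-1/2}b_i$ is determined by the past. The conditional $s$th moment of a factor is $e^{s(s-1)|\beta|^2/2}$. Jensen's inequality transfers the resulting bound to the final marginal. The last two claims follow from $s=2$. □

Write $\mathsf M(\rho)=\int xx^T\,d\rho$. If $\rho\le\kappa\mu$ is a probability density, then

$$\|\mathsf M(\rho)\|\le\kappa,\qquad\|\mathsf M(\rho)-I\|_F\le\sqrt{2\kappa}.\tag{A.2}$$

The second bound holds because $\rho(x^TBx-\operatorname{tr}B)^2\le2\kappa\|B\|_F^2$ for symmetric $B$. For any law $\rho$, the covariance differs from $\mathsf M(\rho)$ by a rank one matrix of norm at most $\|\mathsf M(\rho)\|$.

**Lemma 4** *Let the factors in (2.2) be arbitrary numbers in $[0,1]$. Then $\|\mathsf M(q_j)\|\le\kappa(1+Ch^2)^j$. If $h^2\le c\delta$ and $\alpha_i\ge\delta$ for all $i<j$, then*

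$$\|\mathsf M(q_j)\|\le2\kappa,\qquad\|\Sigma_j-I\|_F\le C(1+h^2\sqrt d/\delta).$$

*If $h^2\le c\delta$ and $\alpha_i\ge\delta$ for all $i$, then (3.3) holds.*

*Proof* Put $\rho_j=\alpha_j\pi_j+(1-\alpha_j)q_j$ and $m_j=\max(\kappa,\|\mathsf M(q_j)\|)$. For every unit vector $u$, Lemma 3 gives

$$\int|u\cdot(F_j(x)-x)|^2\,d\rho_j\le Ch^4m_j,\qquad\|S_j\|\le h^2m_j.\tag{A.3}$$

Hence $\|\mathsf M(q_{j+1})-\mathsf M(\rho_j)\|\le Ch^2m_j$, which proves the first claim.

Define $\bar q_1=\mu$ and $\bar q_{i+1}=\alpha_i\pi_i+(1-\alpha_i)\bar q_i$, so that $\bar q_i\le\kappa\mu$. The numbers $\Delta_i=\|\mathsf M(q_i)-\mathsf M(\bar q_i)\|$ satisfy

$$\Delta_{i+1}\le(1-\delta)\Delta_i+Ch^2(\kappa+\Delta_i)\qquad(i<j).$$

By induction, $\Delta_j\le2C\kappa h^2/\delta\le\kappa$ if $c$ is small. The second claim follows from (A.2).

Let $f$ be a smooth test function. By (A.3) and A1, the mean square of $\|L_d(F_j(x)-x)\|$ under $\rho_j$ is at most $Ch^4$. The centered kernel noise has mean square at most $Ch^2$ in $\mathcal H$. Taylor's formula and Lemma 3(i) therefore bound each of $|\Psi_j(f)-\rho_j(f)|$, $|q_{j+1}(f)-\Psi_j(f)|$ and $|\pi_j(f)-\pi(f)|$ by $Ch^2$. With $\Psi_0=\mu$ we obtain

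$$|\Psi_j(f)-\pi(f)|\le(1-\alpha_j)|\Psi_{j-1}(f)-\pi(f)|+Ch^2,$$

and (3.3) follows by iteration. □

**Lemma 5** *Let $n\ge1$, $\gamma,\epsilon\in(0,1)$ and $0<\alpha_*\le\alpha_1$. Put $\delta=\gamma^n\min(\epsilon,\alpha_*)$. Suppose that, for every $j\ge2$, the inequalities $\alpha_1,\dots,\alpha_{j-1}\ge\delta$ imply*

$$A_{\pi_j}(\nu_{j,1})\ge\gamma\qquad\text{and, if }j>n,\qquad(1-\epsilon)^nA_{\pi_j}\Big(\sum_{k\le n}\nu_{j,k}\Big)\ge1.\tag{A.4}$$

*Then $\alpha_j\ge\delta$ for all $j$.*

*Proof* Assume the claim for all indices below $j$. Since $q_{i+1}\ge\alpha_i\nu_{i+1,1}$, we have $\alpha_{i+1}\ge\gamma\alpha_i$ for $i<j$. This gives $\alpha_j\ge\delta$ if $j\le n$, and also if one of the preceding $n$ factors is at least $\epsilon$. In the remaining case, $p_{j,k}\ge\delta(1-\epsilon)^n$ for all $k\le n$. Then (2.3), (A.4) and homogeneity give $\alpha_j\ge\delta$. □

### Proof of Theorem 1

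In this proof, constants may depend on $d$, $h$ and $j$. Put $\omega(x)=\mu(x)e^{-\sqrt d|x|}$ and $B_N(r)=\{|x|^2\le r\log N\}$. Partition $\mathbb R^d$ into unit cubes, and let $Q_x$ be the cube containing $x$. Then $\mu(Q_x)\ge c\,\omega(x)$.

Since $b_j$ is bounded, (2.2) gives $q_{j+1}(x)\ge c\,\alpha_j\mu(Q_x)$. By induction, $q_j\ge c\,\omega$ and $\alpha_j>0$ for every $j$.

We prove the following statements by induction on $j$. They are clear for $j=1$.

(a) $\|q_j^N-q_j\|_1\to0$ in probability.

(b) $\int|x|^4q_j^N=O_P(1)$.

(c) $\sup_{B_N(r)}\omega/q_j^N=O_P(1)$ for every $r<2$.

Condition on the previous iterations and put $w=\mu/q_j^N$. We first show that, for bounded measurable $f$ and in probability,

$$\frac1N\sum_i(wf)(X^i)\to\mu(f),\qquad\frac1N\sum_i(w^2f)(X^i)\to\int f\mu^2/q_j.\tag{A.5}$$

Fix $r\in(1,2)$. The variable $\Delta=N^{-1}\sum_iw(X^i)1\{X^i\notin B_N(r)\}$ has conditional mean $\mu(B_N(r)^c)=N^{-r/2+o(1)}$. Thus $\Delta=o_P(N^{-1/2})$. The points outside $B_N(r)$ contribute at most $\Delta\sup|f|$ and $N\Delta^2\sup|f|$ to the two averages, and both contributions vanish.

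On $B_N(r)$, (c) gives $w\le O_P(1)e^{\sqrt d|x|}$. The remaining parts of the averages therefore have conditional variance $O_P(1/N)$. Their conditional means converge, by (a) and (c) on compact sets and by the same bound on $w$ elsewhere. This proves (A.5).

By (a) and (b), the sample covariances converge. So the sample version of $S_j$ converges, and those of $F_j$ and $g_j$ converge uniformly. With (A.5), this gives $\alpha_j^N\to\alpha_j$ and $\Psi_j^N\to\Psi_j$.

It follows that $q_{j+1}^N\to q_{j+1}$ pointwise in probability, and Scheffé's lemma gives (a) for $j+1$. Statement (b) follows from Markov's inequality, since $N^{-1}\sum_i|X^i|^4w(X^i)$ has conditional mean $\int|x|^4\mu$.

For (c), put $I(Q)=N^{-1}\sum_i(w1_Q)(X^i)$. Keeping only the weighted particles in $Q_x$, we get $q_{j+1}^N(x)\ge c_NI(Q_x)$ for all $x$, where $1/c_N=O_P(1)$. Let $r<r'<2$. For large $N$, the $O((\log N)^{d/2})$ cubes that meet $B_N(r)$ lie in $B_N(r')$. For each of them, Chebyshev's inequality bounds the conditional probability of $I(Q)<\mu(Q)/2$ by

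$$\frac{4\sup_Qw}{N\mu(Q)}\le O_P(1)\,N^{r'/2-1+o(1)},$$

uniformly in $Q$. A union bound completes the induction. □

### Proof of Theorem 2

Here $\nu_{j,k}=\pi*\phi_{kS}$. By dominated convergence, $A_\pi(\sum_{k\le n}\pi*\phi_{kS})\to\mathcal R$. If $\mathcal R>1$, then (A.4) holds for suitable $n$, $\epsilon$ and $\gamma$, so $\alpha_j\ge\delta$ for all $j$. The mass of age greater than $n$ is then at most $(1-\delta)^n$ for every $n$, which gives tightness.

Put $G=\sum_k\pi*\phi_{kS}$. For $d\le2$, $G$ is infinite everywhere. For $d\ge3$, the $k$th term is at most $k^{-d/2}(\det S)^{-1/2}$, so $\mathcal R\to0$ as $\det S\to\infty$.

Now let $\mathcal R\le1$, so that $d\ge3$, and suppose that $a=\limsup\alpha_j>0$. Choose a subsequence along which $\alpha_j\to a$ and $p_{j,k}\to p_k$ for every $k$. Then $q_j\to m=\sum_kp_k\,\pi*\phi_{kS}$ uniformly.

We have $p_k\le a$ for all $k$, and $p_2\le a(1-p_1)$. So $p_1<a$ or $p_2<a$, and hence $m<aG$ everywhere. Fatou's lemma gives

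$$a\le A_\pi(m)<a\mathcal R\le a,$$

a contradiction. Therefore $\alpha_j\to0$, and (2.3) shows that $q_j\to0$ uniformly. □

### Proof of Theorem 3(i) and (ii)

Write $\ell_d=h^2\sqrt{d/2}$. In the limits below $d\to\infty$, and $h$ and $j$ may depend on $d$.

**Lemma 6** *Under $\pi$ and under $\pi_j$, the statistic $\zeta$ converges in distribution to $\xi$. If $X\sim\mu$ and $\mathbf E\|L_dY\|^2\to0$, then $\mathbf E|g(X+Y)-g(X)|\to0$.*

*Proof* By A1, the laws of $T_dX$ are tight. A continuous map is uniformly continuous at the points of a compact set, which gives the second claim.

For the same reason, $\mathcal G(T_dX)$ is approximated in mean, uniformly in $d$, by $\mathcal G(\Pi T_dX)$ for suitable finite rank projections $\Pi$. The latter variable depends only on an orthogonal projection of $X$ of bounded rank. Removing that projection from $X$ changes $\zeta$ by $o_P(1)$ and makes it independent of $\Pi T_dX$.

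The densities $\pi/\mu$ and $\pi_j/\mu$ are functions of $\mathcal G$ with uniformly bounded values and Lipschitz constants. The first claim thus follows from the central limit theorem under $\mu$. □

**Lemma 7** *Fix $k$ and $\Lambda$. Suppose that $\ell_d\to\ell<\infty$ and $\|\Sigma_i-I\|_F\le\Lambda$ for $j-k\le i<j$. Then $\nu_{j,k}/\pi-e_k(\zeta)\to0$ in $\pi$-probability, and $\int\pi^3/\nu_{j,k}^2$ stays bounded.*

*Proof* Let $\bar S=S_{j-k}+\dots+S_{j-1}$. By Lemma 3(ii), $\|\bar S-kh^2I\|_F\to0$. In particular $\|\bar S\|\to0$, and $\|\bar S\|_F$ is bounded. Consecutive terms in the list

$$\nu_{j,k},\qquad\pi*\phi_{\bar S},\qquad\frac\pi\mu\,\phi_{I+\bar S},\qquad\frac\pi\mu\,\phi_{(1+kh^2)I}$$

have $L^1$ distance tending to zero. The three steps use Lemma 3, Lemma 6 and Pinsker's inequality, respectively. With $t=kh^2/(1+kh^2)$,

$$\phi_{(1+kh^2)I}/\mu=\exp\Big(t\sqrt{d/2}\;\zeta+\frac d2\big(t+\log(1-t)\big)\Big).$$

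The two coefficients tend to $k\ell$ and $-k^2\ell^2/2$. This proves the first claim.

Let $\nu'=\mu P_{j-k}\cdots P_{j-1}$ and $\nu^0=\phi_{I+\bar S}$. We have $\nu_{j,k}\ge\nu'/\kappa$ and $\pi\le\kappa\mu$. By the Cauchy–Schwarz inequality,

$$\Big(\int\mu^3/\nu'^2\Big)^2\le\int(\mu/\nu^0)^6\nu^0\int(\nu'/\nu^0)^{-4}\nu^0.$$

The second factor is bounded by Lemma 3(iii). If $s_i$ are the eigenvalues of $\bar S$, the first factor equals $\prod_i(1+s_i)^3(1+6s_i)^{-1/2}\le\exp(9\|\bar S\|_F^2)$. □

*Proof of (i)* Put $\ell=\sqrt{\theta/2}<\ell_c$. Let $\mathbf 1_n$ consist of $n$ ones followed by zeros. By Lemma 2 and dominated convergence, we can choose $n$ and $\epsilon$ with $(1-\epsilon)^n\mathcal A_\ell(\mathbf 1_n)>1$. Take $\gamma=e^{-\ell^2}/2$ and $\alpha_*=1/\kappa$, and define $\delta$ as in Lemma 5.

For large $d$ we have $h^2\le c\delta$. If $\alpha_1,\dots,\alpha_{j-1}\ge\delta$, Lemma 4 gives $\|\Sigma_i-I\|_F\le\Lambda=C(1+\sqrt\theta/\delta)$ for all $i\le j$.

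Suppose that (A.4) failed along a sequence of such cases with $d\to\infty$. Pass to a subsequence with $\ell_d\to\ell'\le\ell$. Lemmas 6 and 7, the second of which supplies uniform integrability, give

$$A_{\pi_j}(\nu_{j,1})\to e^{-\ell'^2}>\gamma$$

and, along the terms with $j>n$,

$$A_{\pi_j}\Big(\sum_{k\le n}\nu_{j,k}\Big)\to\mathcal A_{\ell'}(\mathbf 1_n)\ge\mathcal A_\ell(\mathbf 1_n).$$

This is a contradiction. So (A.4) holds for large $d$, and Lemmas 5 and 4 prove (i). □

*Proof of (ii)* Let $a_-$ and $a_+$ be the lower and upper limits of $\alpha_j$ as $\min(j,d)\to\infty$. By (i), $a_-\ge\delta>0$. Take a sequence along which $\alpha_j\to a_-$ and $\alpha_{j-k}\to a_k\in[a_-,a_+]$ for every $k\ge1$.

Then $p_{j,k}\to p_k=a_k\prod_{l<k}(1-a_l)$. The tail sums of $p$ lie between $(1-a_+)^n$ and $(1-a_-)^n$. So $p$ is a probability vector, and it lies stochastically between the geometric laws with parameters $a_+$ and $a_-$.

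The mass of age greater than $n$ in (2.3) is at most $(1-\delta)^n$. By Markov's inequality and Lemmas 6 and 7, $q_j/\pi$ converges in distribution under $\pi$ to $\sum_kp_ke_k(\xi)$. Its reciprocal is uniformly integrable, since $q_j\ge\delta\nu_{j,1}$. Hence, by Lemma 2,

$$a_-=\mathcal A_\ell(p)\ge a_-\,\mathcal R(a_-,\ell).$$

This gives $a_-\ge a(\ell)$. A sequence with $\alpha_j\to a_+$ gives $a_+\le a_+\mathcal R(a_+,\ell)$ in the same way, so $a_+\le a(\ell)$. □

### Proof of Theorem 3(iii)

The covariances now grow without bound, so we control determinants. We use Minkowski's inequality, which says that $B\mapsto(\det B)^{1/d}$ is superadditive on positive semidefinite matrices. Put $v_j=(\det\Sigma_j)^{1/d}$, and let $\mathcal V_j$ be the range of $K_j$. It has dimension at most $n_y$ and contains all values of $b_j$.

**Lemma 8** *For large $d$, uniformly in $h\le1$ and $j$,*

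$$v_{j+1}\ge\alpha_j(1-C/\sqrt d)+(1-\alpha_j)(1+h^2/2)\,v_j.\tag{A.6}$$

*Consequently $v_j\ge1-C/\sqrt d$, and $(\det S_j)^{1/d}\ge e^{-M^2/d}h^2v_j\ge(1-o(1))h^2$.*

*Proof* We have $\Sigma_{j+1}\succeq\alpha_jB_1+(1-\alpha_j)B_2$, where

$$B_1=\operatorname{Cov}_{\pi_j}(F_j)+S_j,\qquad B_2=\operatorname{Cov}_{q_j}(F_j)+S_j.$$

Let $V$ be the covariance of $\pi_j$. By Lemma 3(i) and (A.2), $V\succeq I/\kappa$ and $\|V-I\|_F\le C$. So $\log\det V\ge-C\sqrt d$.

Lemma 3(ii) gives $(u\cdot b_j)^2\le Cu^TS_ju$, and therefore $V\preceq CB_1$. For $u\perp\mathcal V_j$ we have $u^TVu\le u^TB_1u$. By the minimax principle, all eigenvalues of $B_1^{-1}V$ are at most $C$, and all but $n_y$ of them are at most one. Hence $(\det B_1)^{1/d}\ge1-C/\sqrt d$.

Next, $\operatorname{Cov}_{q_j}(F_j)\succeq\Sigma_j^{1/2}(I-2E_j)\Sigma_j^{1/2}$. So $\Sigma_j^{-1/2}B_2\Sigma_j^{-1/2}$ dominates both $(1+h^2)I-3E_j$ and $h^2(1+M^2)^{-1}I$. All but $n_y$ of its eigenvalues are at least $1+h^2$. The others are at least

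$$\max\big(1-3M^2h^2,\ h^2/(1+M^2)\big)\ge e^{-Ch^2}.$$

Thus $(\det B_2)^{1/d}\ge(1+h^2)e^{-Ch^2/d}v_j\ge(1+h^2/2)v_j$ for large $d$. Minkowski's inequality gives (A.6). The remaining claims follow from $v_1=1$ and Lemma 3(ii). □

Put $\ell=\sqrt{\theta/2}>\ell_c$. It suffices to treat an arbitrary sequence $h=h(d)\le1$ with $\ell_d\ge\ell$. Constants may now depend on $\ell$. Let $J=\lceil\sqrt d/h^2\rceil$, and note that $J\le Cd$.

**Lemma 9** *Fix $z\in\mathbb R$. For large $d$, all $k\le J$ and all $j>k$,*

$$\nu_{j,k}(\zeta\le z)\le C_z\exp\big(-c\min(k^2\ell_d^2,d)\big),\tag{A.7}$$

*and $\mu P_1\cdots P_k$ satisfies the same bound. For fixed $k$,*

$$\limsup_{d\to\infty}\ \sup_j\ \nu_{j,k}(\zeta\le z)\le\mathbf P(\xi+k\ell\le z).\tag{A.8}$$

*Proof* Let $\bar S$ be the sum of the $k$ kernel covariances, and put $\sigma=(\det\bar S)^{1/d}$. By Lemma 8, $\sigma\ge(1-o(1))kh^2\ge s:=kh^2/2$. Deleting the drifts $b_i$ gives a law $\nu^0\le\kappa\phi_{I+\bar S}$.

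Take $t=s/(1+s)$. Under $\phi_{I+\bar S}$,

$$\mathbf Ee^{-t|X|^2/2}=\det\big((1+t)I+t\bar S\big)^{-1/2}\le(1+t+ts)^{-d/2}=(1-t)^{d/2}.$$

With $\tau=t\sqrt{d/2}\ge\min(k\ell_d/4,\sqrt{d/8})$, Chernoff's bound gives

$$\nu^0(\zeta\le z)\le\kappa e^{z\tau-\tau^2/2}\le\kappa e^{z^2-\tau^2/4}.$$

By Lemma 3(iii), restoring the drifts costs a square root and a factor $e^{Ckh^2}$. Since $kh^2=k\ell_d\sqrt{2/d}\le2\sqrt d$, we have $kh^2=o(\min(k^2\ell_d^2,d))$ uniformly for $k\le J$. This proves (A.7).

For (A.8), we may pass to subsequences. If $\ell_d\to\infty$, the claim follows from (A.7). If $\ell_d$ is bounded, then $h\to0$. By Lemma 3(iii), we may then replace $\nu_{j,k}$ by the law of $X+Y$, where $X\sim\pi_{j-k}$ and $Y\sim\phi_{\bar S}$ are independent.

Minkowski's inequality gives $\mathbf Ee^{-t|Y|^2/(2\sigma)}\le(1+t)^{-d/2}$ for all $t>0$. Chernoff's bound then yields

$$|Y|^2\ge(1-o_P(1))\,d\sigma\ge(1-o_P(1))\,k\ell\sqrt{2d}.$$

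By (A.2), $X\cdot Y/|Y|=O_P(1)$. Hence $\zeta(X+Y)\ge\zeta(X)+k\ell-o_P(1)$, and Lemma 6 completes the proof. □

The proof of (iii) now has four steps.

*Step 1: the first $J$ factors have a bounded sum.* Since $\mathcal R(0,\ell)<1$, we can truncate the minimizer $f_*$ in (A.1) to $\min((f_*-1/n)_+,n)$ with $n$ large, and then normalize it. This gives a bounded, continuous, nonincreasing function $f\ge0$ that vanishes for large arguments and satisfies

$$\mathbf Ef(\xi)=1,\qquad\lambda:=\sum_{k\ge1}\mathbf Ef(\xi+k\ell)^2<1.$$

Put $r_k=\sup_j\nu_{j,k}(f(\zeta)^2)$. By (A.8), with (A.7) controlling the tail of the sum, $\limsup_d\sum_{k\le J}r_k\le\lambda$. By Lemma 6, $\pi_j(f(\zeta))\to1$ uniformly in $j$. Applying (3.1) to (2.3) gives

$$\alpha_j\le(1+o(1))\Big(\sum_{k<j}\alpha_{j-k}\,r_k+\mu P_1\cdots P_{j-1}\big(f(\zeta)^2\big)\Big).$$

We sum over $j\le J$. By (A.7), the last terms have a bounded sum. Since $\lambda<1$, we obtain $\sum_{j\le J}\alpha_j\le C_0$ for large $d$, with $C_0$ independent of $d$.

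*Step 2: the ensemble becomes wide.* At most $2C_0$ of the first $J$ factors exceed $1/2$. So there is a run of at least $cJ$ consecutive indices with $\alpha_j\le1/2$. By (A.6), $v_j$ grows along this run by a factor of at least

$$e^{-2C_0}(1+h^2/2)^{cJ-1}\ge c'e^{c'\sqrt d}$$

for some $c'>0$. For large $d$, there is therefore an index $i$ with $v_i\ge d$ and $v_{i+1}\ge d$.

*Step 3: it never recovers.* Let $B=\{|x|^2\le2d\}$. For large $d$ we have $\pi_j(B)\ge1/2$ for all $j$. The standard bound on the volume of a ball shows that a Gaussian law with covariance $S$ gives $B$ mass at most $(2e/(\det S)^{1/d})^{d/2}$. By (3.1) with $f=1_B$ and Lemma 8,

$$\alpha_{j+1}\le4\Big(\frac{4e}{h^2v_j}\Big)^{d/2}.\tag{A.9}$$

Recall that $h^2\ge\sqrt{\theta/d}$. If $v_j\ge d$, the right side of (A.9) is at most $h^2/8$ for large $d$. Then (A.6) gives

$$v_{j+2}\ge(1-h^2/8)(1+h^2/2)\,v_{j+1}\ge(1+h^2/4)\,v_{j+1}.$$

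By induction, this holds for all $j\ge i$. So $v_j$ grows geometrically, and $\alpha_j$ tends to zero geometrically by (A.9).

*Step 4: the mass escapes.* Fix a large $d$. By Step 3, $\det S_j$ grows at least like $(1+h^2/4)^{dj}$. By Lemma 4, $\|S_j\|\le\kappa(1+Ch^2)^j$. Let $\lambda_j$ be the $(n_y+1)$th largest eigenvalue of $S_j$. If $d>5Cn_y$, then

$$\lambda_j^{\,d-n_y}\ge\det S_j/\|S_j\|^{n_y}\to\infty.$$

By the minimax principle, there is a unit vector $u\perp\mathcal V_j$ with $u^TS_{j-1}u\ge\lambda_{j-1}$. For $X\sim q_j$, the variable $u\cdot F_j(X)=u\cdot X$ is a mixture of Gaussians with variance at least $\lambda_{j-1}$. Every ball of radius $r$ therefore has $\Psi_j$-mass at most $\alpha_j+r\lambda_{j-1}^{-1/2}$, which tends to zero. □

### Proof of Theorem 4

Part (a) is contained in Lemma 4.

For (b), the recursion is well defined as long as $\|\mathsf M(q_j)\|\le2\kappa$ and $2\kappa h^2\le1$. In that case $\|(I-S_j)^{1/2}-I\|\le\|S_j\|\le2\kappa h^2$, so (A.3) remains true. The induction in Lemma 4 then maintains the moment bound and gives (3.3), provided the factors are at least $\delta$ and $h^2\le c\delta$.

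Lemma 3 is unchanged, and the kernels with $b_i$ deleted now preserve $\mu$. Part (iii) of that lemma with $s=-1$ gives

$$\int\mu^2/(\mu P_{j-k}\cdots P_{j-1})\le e^{Ckh^2}.$$

By Lemma 3(i), it follows that $A_{\pi_j}(\nu_{j,k})\ge\kappa^{-3}e^{-Ckh^2}$.

Take $n=\lceil4\kappa^3\rceil$, $\gamma=\kappa^{-3}/2$ and $\alpha_*=1/\kappa$, and choose $\epsilon$ with $(1-\epsilon)^n\ge1/2$. Let $\delta$ be as in Lemma 5. Choose $h_0$ such that $e^{-Cnh_0^2}\ge1/2$, $h_0^2\le c\delta$ and $2\kappa h_0^2\le1$. Superadditivity of $A_{\pi_j}$ gives (A.4), and Lemmas 5 and 4 complete the proof. □
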